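# A Short Proof of the Criterion for DAG Equivalence with Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

A directed acyclic graph (DAG) **entails** a conditional independence relation when the relation holds in every distribution under which each variable is independent of its non-descendants given its parents. Verma and Pearl (1990) and Frydenberg (1990) showed that adjacencies and unshielded colliders decide whether two DAGs entail the same relations. Spirtes and Richardson (1997, Theorem 1) found the corresponding criterion when some variables are unmeasured and others have been conditioned on. This note gives a shorter proof of their theorem, in its full generality.

For a set $\mathbf C$ of vertices of a finite DAG, let $\mathrm{An}(\mathbf C)$ consist of the members of $\mathbf C$ and their ancestors. An interior vertex of a path is a **collider** if both of its edges on the path have arrowheads at it, and a **non-collider** otherwise. Distinct vertices $X,Y\notin\mathbf C$ are **d-connected** given $\mathbf C$ if some path between them has all its colliders in $\mathrm{An}(\mathbf C)$ and no non-collider in $\mathbf C$. Only one result is used without proof: for disjoint $\mathbf X,\mathbf Y,\mathbf C$, a DAG entails that $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf C$ exactly when no member of $\mathbf X$ is d-connected to a member of $\mathbf Y$ given $\mathbf C$ (Geiger, Verma and Pearl 1990).

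Write $G(\mathbf O,\mathbf S,\mathbf L)$ for a DAG whose vertices are divided into observed, selection and latent variables. Call $G_1(\mathbf O,\mathbf S,\mathbf L)$ and $G_2(\mathbf O,\mathbf S',\mathbf L')$ **conditional independence equivalent** if, for all disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf O$, the first entails the independence of $\mathbf X$ and $\mathbf Y$ given $\mathbf Z\cup\mathbf S$ exactly when the second entails it given $\mathbf Z\cup\mathbf S'$. The criterion is stated in terms of the following graph.

### Mixed Ancestral Graphs (MAGs)

The **MAG** of $G(\mathbf O,\mathbf S,\mathbf L)$ has vertex set $\mathbf O$, and its edges are given by two rules.

(i) One edge joins $A$ and $B$ if they are d-connected in $G$ given $\mathbf W\cup\mathbf S$ for every $\mathbf W\subseteq\mathbf O\setminus\{A,B\}$. Otherwise no edge joins them.

(ii) The mark at the $A$ end of this edge is "o" if $A\in\mathrm{An}(\mathbf S)$, a tail if $A$ is an ancestor in $G$ of $B$ but not of $\mathbf S$, and an arrowhead otherwise. In the last case the edge is **into** $A$.

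Colliders are defined as in a DAG. A collider $B$ on a path $(X,B,Y)$ is **unshielded** if $X$ and $Y$ are not adjacent. A path $(X,Q_1,\dots,Q_p,B,Y)$ with $p\ge1$ is **discriminating** for $B$ if $X$ and $Y$ are not adjacent and each $Q_r$ is a collider on the path with $Q_r\to Y$. Two MAGs have the **same basic colliders** if they agree on:

1. adjacencies;
2. unshielded colliders;
3. whether $B$ is a collider, on any path that is discriminating for $B$ in both MAGs.

**Theorem 1 (Spirtes and Richardson):** $G_1(\mathbf O,\mathbf S,\mathbf L)$ and $G_2(\mathbf O,\mathbf S',\mathbf L')$ are conditional independence equivalent exactly when their MAGs have the same basic colliders.

The original proof has twenty-one lemmas. It carries a minimal d-connecting path unchanged from one MAG to the other. This requires a recursive order on the shielded vertices of the path, a proof that the order is well founded, and a separate analysis of the directed paths from colliders to the conditioning set. Yao and Mooij (2025) follow the same plan in their extension to cyclic graphs. Ali, Richardson and Spirtes (2009) build a recursive order into their criterion, and rely on Richardson and Spirtes (2002) for the passage from DAGs to MAGs. Hu and Evans (2020) use the Spirtes–Richardson criterion to prove their own.

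The work closest to this note is that of Zhao, Zheng and Liu (2005), who characterize equivalence of MAGs by minimal collider paths. (I rely on later statements of their result, and have not seen their proof.) Meek and Sadeghi (2026) extend that characterization, using walks, to a much larger class of graphs. To reach Theorem 1 from minimal collider paths, one must still relate a DAG to its MAG and show that the basic colliders determine those paths. Here these two tasks take up nearly the whole proof, and the theorem follows from the same lemmas in a few lines.

The proof turns on *sinks*, vertices of a walk that are not ancestors of a selection variable or of anything else on the walk. Lemma 4 says that an unconditioned interior vertex of a connecting walk in one MAG can be bypassed if it is a sink in the *other* graph. This lemma is used twice. First, cutting a collider path at a sink leaves only that one vertex in doubt, so induction on length replaces the recursive order. Second, a shortest connecting walk has nothing to bypass, so it automatically lies among the required ancestors in the other graph. No directed paths have to be compared.

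Several ingredients are borrowed.

- Lemma 1 combines the walk form of d-connection (Shachter 1998, Koster 2002) with a form of the moralization criterion (Lauritzen et al. 1990).
- Lemmas 2 and 3 are walk versions of known facts about inducing paths and MAGs (Verma and Pearl 1990, Spirtes and Richardson 1997, Richardson and Spirtes 2002).
- The search for a discriminating path in Lemma 4 adapts Lemmas 9 and 15 of Spirtes and Richardson, and the argument for necessity is theirs.
- The bypassing edge in Lemma 4 is of the kind that characterizes the removable vertices of Akbari et al. (2021).
- Lemma 5 is a form of the invariance of minimal collider paths, obtained here directly from the basic colliders.

Everything needed from this list is proved in the Appendix.

## Appendix

A **walk** is a sequence $(V_0,\dots,V_n)$, $n\ge0$, in which consecutive terms are adjacent. It is a **path** if no vertex is repeated. Each interior term is a collider or a non-collider, and two occurrences of a vertex may differ in this respect. The endpoints are neither. A walk is **$\mathbf C$-open** if all its colliders, and none of its non-colliders, belong to $\mathbf C$. A **collider walk** is a walk with no non-colliders.

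In a DAG, every vertex of a walk is an ancestor of an endpoint or of a collider. To see this, follow the walk along outgoing edges for as long as possible.

**Lemma 1:** For distinct vertices $X,Y\notin\mathbf C$ of a DAG, the following are equivalent.

(a) $X$ and $Y$ are d-connected given $\mathbf C$.

(b) There is a $\mathbf C$-open walk from $X$ to $Y$.

(c) There is a walk from $X$ to $Y$ with all its colliders in $\mathrm{An}(\{X,Y\}\cup\mathbf C)$ and no non-collider in $\mathbf C$.

Proof. Given a d-connecting path, insert at each collider outside $\mathbf C$ a trip down a shortest directed path to $\mathbf C$ and back. This gives (b), and (b) plainly implies (c).

Given (c), choose such a walk with the fewest colliders and, subject to that, the fewest edges. Suppose $V_j=V_k$ with $j<k$, and delete $V_{j+1},\dots,V_k$. Only the merged term needs checking, and only if it is interior. If it is in $\mathbf C$, both occurrences were colliders, so it is a collider. Whenever it is a collider, either $V_j$ already was one or, by acyclicity, $V_j$ is an ancestor of a deleted collider. So (c) survives with fewer edges and no more colliders, a contradiction. The walk is therefore a path.

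If one of its colliders $Q$ is outside $\mathrm{An}(\mathbf C)$, then a directed path avoiding $\mathbf C$ leads from $Q$ to an endpoint. Substituting it for the part of the walk between $Q$ and that endpoint preserves (c) with fewer colliders. So there is no such $Q$, and (a) holds. ∴

Now fix $G(\mathbf O,\mathbf S,\mathbf L)$, with MAG $M$. *Ancestry always refers to the DAG, even for walks in the MAG.* Write $A\preceq B$ for $A\in\mathrm{An}(\{B\}\cup\mathbf S)$. This relation is reflexive and transitive. Rule (ii) and acyclicity give three facts.

**(M1)** An edge between $A$ and $B$ is into $A$ exactly when $A\not\preceq B$. So an interior term $V_i$ of a walk in $M$ is a non-collider exactly when $V_i\preceq V_{i-1}$ or $V_i\preceq V_{i+1}$.

**(M2)** If $B\in\mathrm{An}(\mathbf S)$, no edge is into $B$. Otherwise every edge joining $B$ to a vertex $A\preceq B$ is into $B$.

**(M3)** If some edge is into $Q$, then any edge at $Q$ that is not into $Q$ has the form $Q\to B$.

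A **sink** of a walk $U$ in $M$ is a vertex of $U$ that is not an ancestor of $\mathbf S$ or of any other vertex of $U$. By (M1) and acyclicity respectively:

**(S1)** Every edge joining a sink of $U$ to another vertex of $U$ is into the sink.

**(S2)** Every vertex of $U$ is an ancestor of $\mathbf S$ or of a sink of $U$.

For $A,B\in\mathbf O$, possibly equal, an **inducing walk** from $A$ to $B$ is a walk in $G$, with at least one edge, whose non-colliders are in $\mathbf L$ and whose colliders are in $\mathrm{An}(\{A,B\}\cup\mathbf S)$.

**Lemma 2:** (i) Distinct $A,B\in\mathbf O$ are adjacent in $M$ exactly when an inducing walk joins them. (ii) If an inducing walk from $A$ to $B$ begins with an edge out of $A$, then $A\in\mathrm{An}(\mathbf S)$ or $A$ is a proper ancestor of $B$.

Proof. (i) An inducing walk satisfies Lemma 1(c) with $\mathbf C=\mathbf W\cup\mathbf S$ for every $\mathbf W\subseteq\mathbf O\setminus\{A,B\}$. Conversely, put $\mathbf D=\mathrm{An}(\{A,B\}\cup\mathbf S)$ and take a path that d-connects $A$ and $B$ given $((\mathbf D\cap\mathbf O)\setminus\{A,B\})\cup\mathbf S$. Its colliders and endpoints lie in $\mathbf D$, so all its vertices do. Its non-colliders are not conditioned on, so they are latent.

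(ii) Follow the walk to its first collider, or to its end if there is none. The vertex reached is a proper descendant of $A$ in $\mathrm{An}(\{A,B\}\cup\mathbf S)$. By acyclicity it is in $\mathrm{An}(\{B\}\cup\mathbf S)$. ∴

**Lemma 3:** For distinct $X,Y\in\mathbf O$ and $\mathbf Z\subseteq\mathbf O\setminus\{X,Y\}$, the following are equivalent.

(a) $X$ and $Y$ are d-connected in $G$ given $\mathbf Z\cup\mathbf S$.

(b) $M$ has a $\mathbf Z$-open walk from $X$ to $Y$.

(c) $M$ has a walk from $X$ to $Y$ that lies in $\mathrm{An}(\{X,Y\}\cup\mathbf Z\cup\mathbf S)$ and has no non-collider in $\mathbf Z$.

Proof. Assume (a). Lemma 1 gives a $(\mathbf Z\cup\mathbf S)$-open walk in $G$, and cutting it at every observed term divides it into inducing walks. Among all its divisions into inducing walks, take one with the fewest pieces. Let $X=V_0,\dots,V_n=Y$ be the ends of the pieces, and let $0<i<n$.

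- If $V_i\in\mathbf Z$, it is a collider on the walk in $G$. Then $V_i\not\preceq V_{i-1}$ and $V_i\not\preceq V_{i+1}$, since otherwise the two pieces meeting at $V_i$ would form a single inducing walk. In particular $V_i$ differs from both neighbors.
- If $V_i\notin\mathbf Z$, one of the two pieces is out of $V_i$. By Lemma 2(ii), $V_i$ is in $\mathrm{An}(\mathbf S)$ or is a proper ancestor of $V_{i-1}$ or $V_{i+1}$.

Collapse each run of equal consecutive terms of $(V_0,\dots,V_n)$ to one term. The result is a walk in $M$ by Lemma 2(i), and it is $\mathbf Z$-open by (M1). This is (b).

By (S1), the sinks of a walk as in (b) lie in $\{X,Y\}\cup\mathbf Z$. So (S2) gives (c).

Given (c), replace each edge by an inducing walk. All colliders of the resulting walk in $G$ are in $\mathrm{An}(\{X,Y\}\cup\mathbf Z\cup\mathbf S)$. Non-colliders inside the pieces are latent. A junction that is in $\mathbf Z$ was a collider in $M$, so by (M1) and Lemma 2(ii) both of its pieces are into it. Thus no non-collider is in $\mathbf Z\cup\mathbf S$, and Lemma 1 gives (a). ∴

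From here on, $M_1$ and $M_2$ are the MAGs of $G_1(\mathbf O,\mathbf S,\mathbf L)$ and $G_2(\mathbf O,\mathbf S',\mathbf L')$. *In Lemmas 4 and 5 they are assumed to have the same basic colliders*, and hence the same walks. This assumption is symmetric in the two graphs.

A **reduction** of a walk is a subsequence that is itself a walk and has the same first and last vertex. A walk is **shared** if one of its reductions is a collider path in both $M_1$ and $M_2$.

**Lemma 4:** Let $U=(V_0,\dots,V_n)$ be $\mathbf Z$-open in $M_1$, and suppose that every collider walk in $M_1$ shorter than $U$ is shared. If an interior term $V_i\notin\mathbf Z$ is a sink of $U$ with respect to $G_2$, then some reduction of $U$ omits this term and is $\mathbf Z$-open in $M_1$.

Proof. Ancestry, $\preceq$ and edge marks refer to $G_1$ and $M_1$ unless $M_2$ is named. Since $V_i$ is a non-collider, it has a neighbor $B$ on $U$ with $V_i\preceq B$. If $B$ is a proper ancestor of the other neighbor, use that neighbor instead. After reversing $U$ if necessary,

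$$B=V_{i+1},\qquad V_i\preceq B,\qquad B\text{ is not a proper ancestor of }V_{i-1}.$$

If $V_{i-1}=B$, delete $V_i$ and $V_{i+1}$. Only the merged term needs checking, and only if both occurrences were interior. If $B\in\mathrm{An}(\mathbf S)$, it is a non-collider before and after. Otherwise, by (M2), the deleted edges are into $B$. The two outer edges are then both into $B$ if $B\in\mathbf Z$, and neither is if $B\notin\mathbf Z$. So the new walk is $\mathbf Z$-open.

Now assume $V_{i-1}\ne B$. Let $k<i$ be the largest index for which the statement "$V_k$ is a collider on $U$ and $V_k\preceq B$" fails; it fails at index $0$. Then $(V_k,\dots,V_i)$ is a collider walk, and

$$V_{k+1},\dots,V_i\preceq B. \tag{1}$$

Moreover,

$$B\text{ is not an ancestor of any of }V_k,\dots,V_{i-1}. \tag{2}$$

For $V_{i-1}$ this has been arranged. If $B$ were an ancestor of $V_j$ with $k\le j<i-1$, then $V_{j+1}\preceq B\preceq V_j$, although $V_{j+1}$ is a collider. In particular, $B$ is not among $V_k,\dots,V_i$.

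*$V_k$ is adjacent to $B$.* By hypothesis, $(V_k,\dots,V_i)$ has a reduction $(Q_0,\dots,Q_p)$ that is a collider path in both MAGs. Its last vertex $Q_p=V_i$ is adjacent to $B$. Suppose $Q_0=V_k$ is not, and let $Q_j$ be the last of its vertices not adjacent to $B$. Let $m>j$ be the first index such that, in $M_2$, the edge between $Q_m$ and $B$ is into $Q_m$. There is one, since $p$ qualifies by (S1). Consider the path

$$P=(Q_j,\dots,Q_m,B).$$

In $M_2$, $Q_m$ is a collider on $P$: the edge from $Q_{m-1}$ is into it, because $Q_m$ is either interior to the collider path or the sink. In $M_1$, $Q_m$ is a non-collider on $P$ by (1). Each $Q_r$ with $j<r<m$ is a collider on $P$ in both MAGs. Its edge to $B$ is into $Q_r$ in neither MAG, by (1) and the choice of $m$, so (M3) gives $Q_r\to B$ in both. Thus $P$ is an unshielded triple (if $m=j+1$) or is discriminating for $Q_m$ in both MAGs. Either way the MAGs disagree on a basic collider, a contradiction.

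*The walk $(V_0,\dots,V_k,V_{i+1},\dots,V_n)$ is $\mathbf Z$-open.* Only $V_k$ and $V_{i+1}=B$ have a new edge. If $V_k$ was a collider, then $V_k\not\preceq B$ by the choice of $k$, so it remains one. If it was a non-collider, then $V_k\preceq V_{k-1}$ or $V_k\preceq V_{k+1}\preceq B$, so it remains one. If $B\in\mathrm{An}(\mathbf S)$, neither the old edge from $V_i$ nor the new edge from $V_k$ is into $B$. Otherwise both are, by (M2) and (2). So $B$ also keeps its status. ∴

**Lemma 5:** Every collider walk in $M_1$ or $M_2$ is shared.

Proof. Use induction on length, for both MAGs together. By symmetry, let $U=(V_0,\dots,V_n)$ be a collider walk in $M_2$. The cases $n\le1$ are trivial. For $n\ge2$, we are done whenever $U$ has a shorter reduction that is a collider walk in either MAG.

If a vertex is repeated, cutting out the loop gives such a reduction. So let $U$ be a path. If it has no interior sink with respect to $G_2$, then by (S2) all its vertices are ancestors of $\{V_0,V_n\}\cup\mathbf S'$ in $G_2$. It then satisfies Lemma 3(c) for every $\mathbf Z$, so $V_0$ and $V_n$ are adjacent, and $(V_0,V_n)$ is such a reduction.

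Otherwise let $V_i$ be an interior sink with respect to $G_2$. By induction, $(V_0,\dots,V_i)$ and $(V_i,\dots,V_n)$ have reductions that are collider paths in both MAGs. Join these to form a reduction $T$ of $U$, and let $\mathbf Z$ be the set of interior vertices of $T$ other than $V_i$. The members of $\mathbf Z$ are colliders on $T$ in both MAGs, and $V_i$ is a collider in $M_2$ by (S1).

If $V_i$ is also a collider on $T$ in $M_1$, then $T$ shows that $U$ is shared. If not, $T$ is $\mathbf Z$-open in $M_1$, and the induction hypothesis allows Lemma 4 to be applied to $T$. The resulting shorter reduction is $\mathbf Z$-open with all its interior vertices in $\mathbf Z$, so it is a collider walk in $M_1$. ∴

**Theorem 1:** $G_1(\mathbf O,\mathbf S,\mathbf L)$ and $G_2(\mathbf O,\mathbf S',\mathbf L')$ are conditional independence equivalent exactly when their MAGs have the same basic colliders.

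Proof. Suppose the DAGs are equivalent. By rule (i), $M_1$ and $M_2$ have the same adjacencies. Let $P=(X,Q_1,\dots,Q_p,B,Y)$ be a path with non-adjacent endpoints, where either $p=0$ or $P$ is discriminating for $B$ in both MAGs. By rule (i), equivalence and Lemma 3, there is a set $\mathbf Z\subseteq\mathbf O\setminus\{X,Y\}$ such that neither MAG has a $\mathbf Z$-open walk from $X$ to $Y$. Every $Q_r$ is in $\mathbf Z$, since for the first exception $(X,Q_1,\dots,Q_r,Y)$ would be $\mathbf Z$-open. So $P$ must fail to be open at $B$. Hence, in each MAG, $B$ is a collider on $P$ exactly when $B\notin\mathbf Z$, and the basic colliders agree.

Conversely, suppose the MAGs have the same basic colliders. Let $X,Y\in\mathbf O$ be d-connected in $G_1$ given $\mathbf Z\cup\mathbf S$, where $\mathbf Z\subseteq\mathbf O\setminus\{X,Y\}$. By Lemma 3, $M_1$ has a $\mathbf Z$-open walk from $X$ to $Y$. Let $U$ be a shortest one. By Lemmas 4 and 5, every sink of $U$ with respect to $G_2$ is in $\{X,Y\}\cup\mathbf Z$. By (S2), every vertex of $U$ is therefore an ancestor of $\{X,Y\}\cup\mathbf Z\cup\mathbf S'$ in $G_2$.

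Cut $U$ at its non-colliders in $M_1$. The pieces are collider walks whose ends lie outside $\mathbf Z$. Using Lemma 5, replace each piece by a reduction that is a collider path in $M_2$. The resulting walk uses only vertices of $U$, and in $M_2$ it has no non-collider in $\mathbf Z$. By Lemma 3, $X$ and $Y$ are d-connected in $G_2$ given $\mathbf Z\cup\mathbf S'$.

Exchanging the two graphs gives the reverse implication, so they are conditional independence equivalent. ∴
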